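# A Short Proof of Asymptotic Normality for Local Polynomial $L_p$-norm Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Tazik, Stafford and Braun (2025) state a central limit theorem for the local constant and local linear $L_p$-norm estimators with $p>1$. We give a short proof that covers both estimators at once. Written with secant slopes of the score function, the estimating equation is exactly a set of weighted normal equations. One law of large numbers and one central limit theorem then finish the argument, as they do for least squares. The objective function is never expanded, and neither the convexity lemma nor an argmin theorem is needed.

The printed statement requires two corrections, which we justify by examples. An exponent is misplaced in the variance of the slope, and the local constant mean has an extra term that vanishes for symmetric errors. The corrected theorem is proved under weaker moment and bandwidth conditions than the original.

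## 1. Introduction

Suppose that $n$ independent pairs $(x_i,y_i)$ are observed from the model
$$
y_i=m(x_i)+\varepsilon_i,\qquad i=1,\dots,n, \tag{1}
$$
and that $m$ and $m'$ are to be estimated at a point $x$. For Local Least Squares (LLS), the large-sample theory is brief. The estimator solves a linear system whose matrix obeys a law of large numbers and whose right side obeys a central limit theorem.

Tazik, Stafford and Braun (2025), abbreviated TSB, replace squared residuals by $p$th powers of absolute residuals. Their Theorem 3.2 gives the limiting normal laws of the resulting estimators. The proof, modelled on Nyquist (1980), reads the distribution function of the estimator from the sign of the derivative of the objective. It leaves two gaps. The score is linearized without a bound on the remainder, and the sign argument is applied to two coordinates simultaneously, where it is not valid. For instance, both partial derivatives of $\beta_0^2+\beta_0\beta_1+\beta_1^2$ are positive at $(-1,3)$, but the minimizer does not satisfy $\beta_0\le-1$.

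The shortest complete route known to us is the convexity method of Pollard (1991) and Hjort and Pollard (1993), used for local linear fitting by Fan, Hu and Truong (1994). Besides a central limit theorem, it has three stages. The objective is expanded to second order, with estimates for the mean and variance of the remainder. The convexity lemma then makes the expansion uniform on compact sets. Finally, an argmin lemma transfers it to the minimizer.

Closer to our approach is the classical expansion of the estimating equation, carried out for local M-estimators by Fan and Jiang (2000). A Taylor expansion calls for local control of the derivative of the score, which has a pole at zero when $p<2$. The uniform Bahadur representation of Kong, Linton and Xia (2010) assumes a bounded error density and a piecewise Lipschitz score.

We use the fact that the *secant* slopes of the score have an integrable bound even when its tangent slopes do not. The bound does not depend on the length of the secant, so we may insert the estimator itself and argue as for LLS. The devices involved have precedents. The bound is a first-derivative version of the quadratic bounds for $|t|^p$ in Adil et al. (2019) and El Hanchi and Erdogdu (2023). Shrinking a convex minimizer towards its target is a standard technique; see van de Geer (2002). Our extra term in the local constant mean has a known analogue for quantiles (Yu and Jones, 1997).

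Section 2 defines the estimators and bounds the secant slopes. Section 3 contains the theorem and its proof, and Section 4 draws a consequence for bandwidth choice. Section 5 shows why the statement in TSB has to be amended, and Section 6 concludes.

## 2. Local Polynomial $L_p$-norm Regression

Fix $p>1$ and put $K_h(t)=K(t/h)/h$. The local linear estimator $(\hat m(x),\hat m'(x))$ is any measurable minimizer over $(\beta_0,\beta_1)$ of
$$
\sum_{i=1}^n|y_i-\beta_0-\beta_1(x_i-x)|^pK_h(x_i-x). \tag{2}
$$
The local constant estimator is defined in the same way with $\beta_1=0$. A minimizer exists because (2) is continuous and coercive as a function of the fitted values that carry positive weight.

Let $\psi(e)=|e|^{p-1}\operatorname{sign}(e)$ be the score, so that $\psi'(e)=(p-1)|e|^{p-2}$. Define its secant slope $D$ by
$$
\psi(e+t)=\psi(e)+tD(e,t),\qquad D(e,0)=\psi'(e).
$$
Then
$$
0\le D(e,t)\le
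\begin{cases}
(p-1)(|e|+|t|)^{p-2}, & p\ge2,\\
2|e|^{p-2}, & p<2,\ e\ne0.
\end{cases} \tag{3}
$$
The first case is the mean value theorem. For the second, put $s=1+t/e$, so that $D(e,t)=|e|^{p-2}(\psi(s)-1)/(s-1)$. If $s\ge0$, the ratio is at most 1, since $s^{p-1}$ lies between $s$ and 1. If $s<0$, it equals $(1+|s|^{p-1})/(1+|s|)\le2$.

## 3. Theoretical Properties

We prove a law of large numbers for the matrix of the normal equations and a central limit theorem for their right side. The theorem then follows by solving the equations. The point $x$ is fixed, and our assumptions are as follows.

- **A.1** The data follow (1), with errors independent of the design points.
- **A.2** The errors are independent copies of a variable $\varepsilon$ with $E[\psi(\varepsilon)]=0$, $E[|\varepsilon|^{2p-2}]<\infty$ and $0<E[|\varepsilon|^{p-2}]<\infty$.
- **A.3** The design points are independent, with a common density $f$ that is differentiable on $(a,b)$. Also, $x\in(a,b)$ and $f(x)>0$.
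- **A.4** $K$ is a symmetric probability density on $[-1,1]$ with $R(K)=\int K^2<\infty$. For the local constant estimator with $p<2$, $K$ is bounded.
- **A.5** $h\to0$, $nh\to\infty$ and $nh^5=O(1)$.

The independence in A.1 and the conditions on $f(x)$, $R(K)$ and $E[|\varepsilon|^{p-2}]$ are implicit in TSB, whose variance formulas need them. Boundedness of the kernel is customary, and Section 5.3 shows that it cannot be dropped in the one case where we use it. We do not need the moment of order $(p-1)(2+\delta)$ assumed by TSB, and A.5 relaxes their condition $nh^5=o(1)$.

Write $\mu_j(g)=\int u^jg(u)\,du$, $\mu_2=\mu_2(K)$, and
$$
\lambda=E[\psi'(\varepsilon)],\qquad
\tau^2=\frac{E[\psi(\varepsilon)^2]}{\lambda^2f(x)}
=\frac{E[|\varepsilon|^{2p-2}]}{(p-1)^2E^2[|\varepsilon|^{p-2}]f(x)}.
$$
By (3) and dominated convergence,
$$
\phi(t):=E[\psi(\varepsilon+t)]=tE[D(\varepsilon,t)]=\lambda t+o(t),\qquad t\to0. \tag{4}
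$$

Let $U$ have density $K$ and be independent of $\varepsilon$. Put $u_i=(x_i-x)/h$ and $w_i=K(u_i)/(nhf(x))$. All sums run over the indices with $w_i>0$. A change of variable gives
$$
E\Big[\sum w_i\,g(u_i,\varepsilon_i)\Big]=E[f_h(U)g(U,\varepsilon)], \tag{5}
$$
where $f_h(u)=f(x+hu)/f(x)=1+huf'(x)/f(x)+o(h)$, uniformly for $|u|\le1$.

Define $\Delta_h$ by
$$
E[\psi(\varepsilon+hm'(x)U-\Delta_h)]=0. \tag{6}
$$
Since $\phi$ is continuous, strictly increasing and zero at the origin, this root exists, is unique, and satisfies $|\Delta_h|\le h|m'(x)|$. It equals zero if the errors are symmetric, if $p=2$, or if $m'(x)=0$.

The following notation lets us treat the two estimators together.

| | Local constant | Local linear |
|---|---|---|
| Regressor $z(u)$ | $1$ | $(1,u)^\top$ |
| Parameter $\theta$ | $\beta_0-m(x)-\Delta_h$ | $(\beta_0-m(x),\ h(\beta_1-m'(x)))^\top$ |
| Unfitted trend $\eta(u)$ | $hm'(x)u-\Delta_h$ | $0$ |
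| $M=\int Kzz^\top$ | $1$ | $\operatorname{diag}(1,\mu_2)$ |
| $\Gamma=\int K^2zz^\top$ | $R(K)$ | $\operatorname{diag}(R(K),\mu_2(K^2))$ |
| $\gamma$ | $m'(x)f'(x)/f(x)$ | $0$ |

Finally, set $z_i=z(u_i)$, $\xi_i=\varepsilon_i+\eta(u_i)$ and $\xi=\varepsilon+\eta(U)$.

**Lemma 3.1.** *Assume A.1 through A.5. Let $t_1,\dots,t_n$ be random variables, depending on the data in any way, with $|t_i|\le\delta_n$ whenever $w_i>0$, for constants $\delta_n\to0$. Then, for every bounded measurable $g$,*
$$
\sum w_i\,g(u_i)D(\xi_i,t_i)\xrightarrow{P}\lambda E[g(U)].
$$

*Proof.* We first show that
$$
E\Big[\sup_{|t|\le\delta_n}|D(\xi,t)-\psi'(\varepsilon)|\Big]\to0. \tag{7}
$$
When $p<2$, A.2 forces $\varepsilon\ne0$ almost surely. Thus $\psi$ is almost surely continuously differentiable near $\varepsilon$ for every $p$, and the supremum tends to zero almost surely. If $p\ge2$ or $\eta\equiv0$, then (3) provides an integrable bound, and (7) follows.

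The remaining case is the local constant fit with $p<2$ and $c=hm'(x)\ne0$. By (3), it suffices to show that $|\xi|^{p-2}$ is uniformly integrable.

Condition on $\varepsilon$ and let $0<s\le1/2$. Since $|\eta(U)|\le2|c|$, the event $|\xi|\le s|\varepsilon|$ can occur only if $|\varepsilon|\le4|c|$. It then confines $U$ to an interval of length $2s|\varepsilon|/|c|\le8s$. Hence
$$
P\big(|\xi|\le s|\varepsilon|\ \big|\ \varepsilon\big)\le Cs,\qquad C=8\sup K,
$$
and this also holds for $s>1/2$ because $C\ge4$. It follows that $|\xi|^{p-2}$ is stochastically smaller than $(V|\varepsilon|/C)^{p-2}$, where $V$ is uniform on $(0,1)$ and independent of $\varepsilon$. That variable does not depend on $n$, and it is integrable because $p-2>-1$. This proves (7).

By (5) and (7), replacing each $D(\xi_i,t_i)$ by $\min\{\psi'(\varepsilon_i),(nh)^{1/4}\}$ changes the sum by $o(1)$ in $L^1$. The new sum has independent terms. By (5), its mean tends to $\lambda E[g(U)]$, and its variance is at most a constant times $(nh)^{1/2}E[\sum w_i^2]=O((nh)^{-1/2})$. Chebyshev's inequality completes the proof. $\square$

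**Lemma 3.2.** *Assume A.1 through A.5, and let $S_n=\sum w_iz_i\psi(\xi_i)$. Then*
$$
E[S_n]=\lambda\mu_2h^2\gamma\,z(0)+o(h^2),\qquad
\sqrt{nh}\,(S_n-E[S_n])\xrightarrow{\mathcal D}N(0,\lambda^2\tau^2\Gamma).
$$

*Proof.* For the local linear fit, $E[S_n]=0$. For the local constant fit, (6) says that $E[\phi(\eta(U))]=0$. Therefore, by (5) and (4),
$$
E[S_n]=E[(f_h(U)-1)\phi(\eta(U))]
=\lambda h\frac{f'(x)}{f(x)}E[U\eta(U)]+o(h^2),
$$
and $E[U\eta(U)]=hm'(x)\mu_2$.

The vectors $Y_i=\sqrt{nh}\,w_iz_i\psi(\xi_i)$, $i=1,\dots,n$, are independent and identically distributed. They satisfy $n|E[Y_1]|^2=h|E[S_n]|^2\to0$ and, by (5),
$$
nE[Y_1Y_1^\top]=\frac{E[f_h(U)K(U)z(U)z(U)^\top\psi(\xi)^2]}{f(x)}\to\lambda^2\tau^2\Gamma.
$$
Here the integrand is dominated by a multiple of $K(U)(1+|\varepsilon|)^{2p-2}$, which is integrable. The same domination gives $nE[|Y_1|^2;\,|Y_1|>\delta]\to0$ for each $\delta>0$, since the indicator of $K(U)|z(U)\psi(\xi)|>\delta f(x)\sqrt{nh}$ tends to zero almost surely. Lindeberg's central limit theorem now applies. $\square$

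As in the proof of TSB, "$T_n$ is asymptotically normal with mean $a_n$ and variance $s_n^2$" means that $(T_n-a_n)/s_n\xrightarrow{\mathcal D}N(0,1)$. Under A.5, the conclusions below are unchanged if $o(h^2)$ is added to a mean or a variance is multiplied by $1+o(1)$.

**Theorem 3.3.** *Assume A.1 through A.5, let $p>1$, and let $m$ be twice continuously differentiable on $(a,b)$.*

*(i) The local constant estimator $\hat m(x)$ is asymptotically normal with mean*
$$
m(x)+\mu_2h^2\left(\frac{m'(x)f'(x)}{f(x)}+\frac{m''(x)}2\right)+\Delta_h
$$
*and variance $\tau^2R(K)/(nh)$. The term $\Delta_h$ can be omitted, as it is in TSB, if and only if $\sqrt{nh}\,\Delta_h\to0$. In particular, it can be omitted for symmetric errors.*

*(ii) For the local linear estimator:*

*(a) $\hat m(x)$ is asymptotically normal with mean $m(x)+\mu_2h^2m''(x)/2$ and variance $\tau^2R(K)/(nh)$.*

*(b) $\hat m'(x)$ is asymptotically normal with variance*
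$$
\frac{\tau^2\mu_2(K^2)}{nh^3\mu_2^2}
$$
*and with any deterministic mean of the form $m'(x)+O(h^2)$. When $m'''(x)$ exists, this includes the mean $m'(x)+\mu_4(K)h^2m'''(x)/(3!\,\mu_2)$ given by TSB.*

*(iii) The limits in (ii) hold jointly, and the two estimators are asymptotically independent.*

*Proof.* By Taylor's theorem, uniformly for $|u|\le1$,
$$
r(u):=m(x+hu)-m(x)-hm'(x)u=\tfrac12h^2m''(x)u^2+o(h^2).
$$
For either estimator, the $i$th residual in (2) is $\xi_i+r(u_i)-z_i^\top\theta$. The gradient of (2) in $\theta$ is therefore a negative multiple of
$$
G_n(\theta)=\sum w_iz_i\,\psi(\xi_i+r(u_i)-z_i^\top\theta).
$$

Let $\hat\theta$ be the minimizer, and let $\tilde\theta$ be the point on the segment from $0$ to $\hat\theta$ with norm $\min\{|\hat\theta|,(nh)^{-1/4}\}$. Put $D_i=D(\xi_i,r(u_i)-z_i^\top\tilde\theta)\ge0$. The definition of $D$ gives the exact identity
$$
G_n(\tilde\theta)=B_n-A_n\tilde\theta,\qquad
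A_n=\sum w_iD_iz_iz_i^\top,\qquad
B_n=S_n+\sum w_iD_iz_i\,r(u_i).
$$
Lemma 3.1 gives $\sum w_iD_iu_i^j\xrightarrow{P}\lambda\mu_j(K)$ for $j=0,\dots,3$. Together with Lemma 3.2, this yields
$$
A_n\xrightarrow{P}\lambda M,\qquad
B_n=S_n-E[S_n]+\lambda\mu_2h^2\Big(\gamma+\frac{m''(x)}2\Big)z(0)+o_P(h^2). \tag{8}
$$
In particular, $B_n=O_P((nh)^{-1/2})$ by A.5.

A convex function is nonincreasing along a segment that ends at a minimizer. Hence $\tilde\theta^\top G_n(\tilde\theta)\ge0$, and so
$$
\tilde\theta^\top A_n\tilde\theta\le|\tilde\theta|\,|B_n|.
$$
Since $\lambda M$ is positive definite, $|\tilde\theta|=O_P((nh)^{-1/2})$. With probability tending to one, this is smaller than $(nh)^{-1/4}$ and $A_n$ is invertible. On that event $\tilde\theta=\hat\theta$ and $G_n(\tilde\theta)=0$, so
$$
\hat\theta=A_n^{-1}B_n.
$$

Now use (8), Lemma 3.2 and Slutsky's theorem, noting that $M^{-1}z(0)=z(0)$:
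$$
\sqrt{nh}\left\{\hat\theta-\mu_2h^2\Big(\gamma+\frac{m''(x)}2\Big)z(0)\right\}
\xrightarrow{\mathcal D}N\big(0,\ \tau^2M^{-1}\Gamma M^{-1}\big).
$$
The local constant column of the table gives (i). Omitting $\Delta_h$ shifts the left side by the constants $\sqrt{nh}\,\Delta_h$, which preserves the limit exactly when they tend to zero.

The local linear column gives (ii), because an $O(h^2)$ change in the centring of the slope contributes only $O(\sqrt{nh^7})=O(h)$. The limiting covariance matrix is diagonal, which gives (iii). $\square$

Under either version of A.5, the $h^2$ term in (ii)(b) is negligible beside the standard deviation. It is a valid centring, but it should not be read as an expansion of the bias. Even for LLS, that expansion has a further term in $m''(x)f'(x)/f(x)$ (Ruppert and Wand, 1994).

## 4. Bandwidth Selection

Suppose that $m''(x)\ne0$. The asymptotic mean squared error in Theorem 3.3(ii)(a) is $\mu_2^2m''(x)^2h^4/4+\tau^2R(K)/(nh)$, and it is smallest at
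$$
h_p^5=\frac{\tau^2R(K)}{n\mu_2^2m''(x)^2}.
$$
If the errors also have mean zero and finite variance, division by the corresponding value for $p=2$ recovers the rule of TSB,
$$
h_p^5=\frac{E[|\varepsilon|^{2p-2}]}{(p-1)^2E^2[|\varepsilon|^{p-2}]\,E[\varepsilon^2]}\,h_2^5.
$$
This bandwidth has order $n^{-1/5}$. The condition $nh^5=o(1)$ excludes it, whereas Theorem 3.3 covers it.

## 5. Examples

These examples play no part in the proof. They account for the differences between Theorem 3.3 and the statement in TSB. In each one, the design is uniform on $(0,1)$, $m(t)=t$ and $x=1/2$.

### 5.1. The Variance of the Slope

TSB print the kernel factor in (ii)(b) as $\mu_2^2(K^2)/\mu_2(K)$, where we have $\mu_2(K^2)/\mu_2^2(K)$. For $K=1/2$ on $[-1,1]$, these equal $1/12$ and $3/2$, respectively.

Take $p=2$ and standard normal errors. The estimator is then an ordinary least squares slope based on $2nh(1+o_P(1))$ points, with design variance $(h^2/3)(1+o_P(1))$. Its asymptotic variance is $3/(2nh^3)$, in agreement with Theorem 3.3.

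### 5.2. Asymmetric Errors

Take $p=3/2$ and any bounded kernel satisfying A.4. Let $\varepsilon$ be uniform on $(0,1)$ with probability $9/17$, and equal to $-9/16$ otherwise. Then $\varepsilon$ is bounded, $E[\varepsilon]=E[\psi(\varepsilon)]=0$ and $\lambda=43/51$. For small $t$,
$$
\phi(t)=\tfrac6{17}\big\{(1+t)^{3/2}-|t|^{3/2}\big\}-\tfrac8{17}\big(\tfrac9{16}-t\big)^{1/2}
=\lambda t-\tfrac6{17}|t|^{3/2}+O(t^2).
$$
Equation (6) becomes $\lambda\Delta_h=-\tfrac6{17}E[|hU-\Delta_h|^{3/2}]+O(h^2)$. Since $|\Delta_h|\le h$, we first get $\Delta_h=O(h^{3/2})$, and then
$$
\Delta_h\sim-\frac{6E[|U|^{3/2}]}{17\lambda}\,h^{3/2}.
$$
For $h=n^{-2/9}$ all the assumptions of TSB hold, but $\sqrt{nh}\,\Delta_h\to-\infty$. Part (i) is therefore false here without $\Delta_h$.

### 5.3. An Unbounded Kernel

Take $p=11/10$, $K(u)=\tfrac3{10}(1-|u|)^{-2/5}$ on $(-1,1)$, and $h=n^{-1/4}$. Let $\varepsilon$ take each of the values $\pm2^{-k}$ with probability $2^{-k-1}$, for $k\ge1$. All our assumptions hold except boundedness of $K$, and $\Delta_h=0$.

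Consider the local constant fit along $n=16^k$, so that $h=2^{-k}$. Fix $v>0$ and put $t=v/\sqrt{nh}=vh^{3/2}$. For large $k$, the event $\{\varepsilon=-h,\ U\ge1-t/h\}$ has probability $(h/4)(t/h)^{3/5}$. On this event $|\xi|\le t$, so $D(\xi,-t)\ge(p-1)(2t)^{p-2}$. Consequently, for some $c_v>0$,
$$
E[\sqrt{nh}\,G_n(t)]=-vE[D(\xi,-t)]\le-c_vh^{-1/20}\to-\infty.
$$
The variance of $\sqrt{nh}\,G_n(t)$ is bounded, since $R(K)<\infty$. As $G_n$ is nonincreasing and vanishes at $\hat\theta$, we obtain $P(\hat\theta<t)\to1$. By symmetry, $P(\hat\theta>-t)\to1$ as well. Thus $\sqrt{nh}\,(\hat m(x)-m(x))\xrightarrow{P}0$ along this subsequence, and (i) fails.

## 6. Conclusion and Future Directions

With probability tending to one, the local $L_p$-norm estimator has the weighted least squares form $A_n^{-1}B_n$, with secant slopes as weights. The bound (3) allows these weights to be averaged as if they all equalled $\lambda$. This replaces the quadratic expansion, the convexity lemma and the argmin lemma, and it requires no density for the errors.

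Like the theorem of TSB, our result concerns a fixed exponent and a deterministic bandwidth. Their practical procedure estimates both from the data, and its limit distribution is not addressed here.
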